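# The Price of Simple Weighings in the Coin Weighing Problem with a Spring Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row of $n$ coins has total weight $2$, and each coin weighs $0$, $1$ or $2$. The weights must be found by adaptive weighings on a spring scale. Karimi, Kazemi, Heidarzadeh and Sprintson gave an efficient strategy that never weighs more than two intervals of coins at a time. We ask how efficient a strategy can be if every weighed set is a union of at most $r$ intervals. We prove that the optimal number of weighings per bit of $n$ is $\gamma+\Theta(1/\log^2 r)$, where $\gamma\approx1.26401$ on average and $\gamma\approx1.26624$ in the worst case. Thus no bounded number of intervals is asymptotically optimal, and $2^{\Theta(1/\sqrt\varepsilon)}$ intervals are necessary and sufficient to come within $\varepsilon$ of the optimum. The same law governs the list size of zero-error feedback codes for the binary adder channel. We also show that, for any total weight $d$, the optimal average coefficient with a single interval lies between $2d/3$ and $(2d+1)/3$.

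## I. Introduction

In the coin weighing (CW) problem, $n$ coins have unknown weights in $\{0,\dots,k\}$ and a known total weight $d$. A spring scale reports the weight of any chosen subset. An adaptive strategy must identify all the weights. Its cost is either the largest number of weighings (worst-case setting) or the mean number over all configurations (average-case setting).

For $d=k=2$, Karimi et al. [1] showed that nested bisection needs about $2\log_2 n$ weighings on average. They proposed a simple strategy whose average they estimated as $1.365\log_2 n-0.5$. Bisection weighs one interval of consecutive coins at a time, and their strategy weighs two. We ask how much more is gained with $r$ intervals, and whether some fixed $r$ is already as good as arbitrary subsets.

### A. Related Work and Applications

Once the two units of weight lie in known disjoint sets, the CW problem is zero-error coding for the two-user binary adder channel with feedback [2]. The symmetric Shannon capacity of this channel is $0.79113$ bits per user, by Cover and Leung [3] and Willems [4]. Its zero-error capacity is $0.78974$. Belokopytov [5] proved achievability from Dueck's nonconstructive theorem [6], and Florin, Ho and Jiang [2] proved the converse. Unrestricted strategies therefore need $(1.26624\ldots+o(1))\log_2 n$ weighings in the worst case. Exact values for small $n$ appear in [7].

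The closest work to ours is that of Jiang, Polyanskii and Vorobyev [8]. Their explicit scheme keeps the receiver's list of candidates bounded. It approaches the rate $0.77291$, improving on earlier constructions such as [9]. We know of no earlier converse that depends on the list size or on the number of intervals. Searches with tests tied to a linear order were studied, in other models, in [10], [11].

The number of intervals is a natural cost in applications such as traffic monitoring [12]. An interval is one range query, and a dyadic interval is one address prefix.

### B. Main Contributions

We determine, up to constant factors, the loss caused by allowing only $r$ intervals. It is $\Theta(1/\log^2 r)$ weighings per bit of $n$ in both settings (Theorem 1). The lower bound allows arbitrary intervals, while the matching strategy uses only dyadic ones. The worst-case version is explicit and approaches the rate $0.78974$. We also obtain the gap to capacity as a function of list size (Corollary 1), and we treat $r=1$ for every $d$ (Theorem 6).

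The two limiting constants, and the extremal distributions behind them, come from [2]–[5]. The new point is that, at these distributions, the uncertainty about the past channel inputs performs a random walk without drift. Having few intervals confines this walk to a range of order $\log r$, and the confinement costs rate. Similar losses are known for codes with bounded running sum [13] and for fronts with a cutoff [14]. Our steering rule imitates Brownian motion conditioned to stay in an interval [15]. The entropy tracked in our converse is the quantity underlying dependence balance bounds [16].

## II. Setup and Notations

Let $n=2^l$. Except in Section VI, $d=k=2$. A configuration is then a pair $1\le i\le j\le n$ of positions of the two units of weight, where $i=j$ means one coin of weight $2$. In the average-case setting, all configurations are equally likely.

An *$r$-strategy* weighs only unions of at most $r$ intervals. It is *dyadic* if these intervals have the form $\{a2^v+1,\dots,(a+1)2^v\}$. Let $T_{\rm ave}(n,r)$ and $T_{\max}(n,r)$ be the least average-case and worst-case costs of an $r$-strategy.

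We write $\log$ for $\log_2$ and $\bar x$ for $1-x$. The entropy $H$ and the binary entropy function $h$ are in nats unless bits are specified. The symbols $c,C$ denote positive absolute constants that may change from line to line.

Let $p_{\rm ave}\approx0.23766$ be the unique root in $[0.23,0.24]$ of
$$2h(p)=H\left(\tfrac12-p\bar p,\ 2p\bar p,\ \tfrac12-p\bar p\right),\tag{1}$$
and let
$$p_{\max}=\frac12-\frac{\ln 2}{2\ln(2+\sqrt3)}\approx0.23684 .$$
In each setting put $\gamma=\ln2/h(p)$. Then $\gamma_{\rm ave}\approx1.26401$ and $\gamma_{\max}\approx1.26624$ are the reciprocals of the two capacities above. We omit the subscripts when the setting is clear.

**Theorem 1.** *In both settings, for all $r\ge2$ and $n=2^l$,*
$$\Big(\gamma+\frac{c}{\log^2r}\Big)\log n-C\log^3r\ \le\ T(n,r)\ \le\ \Big(\gamma+\frac{C}{\log^2r}\Big)\log n+C\log^2r .$$
*The upper bound is attained by a dyadic $r$-strategy.*

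The four inequalities are proved in Theorems 2–5.

## III. Proposed Weighing Strategy

The strategy has an integer parameter $L\ge L_0$, where $L_0\ge100$ is a large absolute constant. It consists of a steering rule and three procedures.

### A. Steering Rule

Put $\beta=(\bar p^2-p^2)/(\bar p^2+p^2)$ in the average-case setting, and $\beta=\sqrt3/2$ in the worst-case setting. Define
$$\xi(0,0)=-\ln(1+\beta),\qquad \xi(0,1)=\xi(1,0)=\ln2,\qquad \xi(1,1)=-\ln(1-\beta).$$
In the worst-case setting $1-\beta^2=1/4$, so $\xi(u,v)=\zeta(u)+\zeta(v)$ with $\zeta(u)=\xi(u,u)/2$.

Let $u,v$ be independent bits, each equal to $1$ with probability $q$. A *step with bias $q$* is $\xi(u,v)$ in the average-case setting and $\zeta(u)$ in the worst-case setting. Let $g(q)$ be its mean. Every step has absolute value at most $2$, and
$$g(p)=0,\qquad g'\ge1,\qquad g(0)\le-\tfrac14,\qquad g(1)\ge\tfrac14 .\tag{2}$$
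Indeed, in the average-case setting the values of $\xi$ are about $-0.600$, $0.693$ and $1.731$, and $g(p)$ is the difference of the two sides of (1). In the worst-case setting, $g(q)=(q-p)\ln(2+\sqrt3)$.

Let $z_0=\pi L/2-20$, and define
$$q(z)=\begin{cases}1,&z<-z_0,\\ g^{-1}\!\left(-\frac4L\tan\frac zL\right),&|z|\le z_0,\\ 0,&z>z_0.\end{cases}$$
The middle case is well defined because $\frac4L\cot\frac{20}L\le\frac15$. The *steered walk* starts at $Z_0=0$, and its $t$-th step has bias $q_t=q(Z_{t-1})$. We denote the bit $u$ of that step by $u_t$.

### B. Procedure $\Pi_0$

As in [1], bisect the row until a coin of weight $2$ is found, or until the two units are separated into dyadic intervals $A,B$ of equal size. In the second case, perform *rounds* until $|A|=|B|=1$.

In a round, put $D=\min(L^4,\log|A|)$, and cut each of $A,B$ into $2^D$ equal intervals, called *packets*. Procedures $\Pi_1$ and $\Pi_2$ find the two packets of weight $1$, and these become the new $A,B$.

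### C. Procedure $\Pi_1$

A *cell* $(I,J,z)$ has a side $I$ in $A$, a side $J$ in $B$, and a *score* $z$. The initial cell is $(A,B,0)$. When its sides are split into $I_0,I_1$ and $J_0,J_1$, the cell has the children $(I_u,J_v,z+\xi(u,v))$. Children with an empty side are discarded. The splits, and the number $m$ of weighings, depend on the setting.

*Average case.* Let $m=\lceil\gamma D\rceil$. Represent each of $A,B$ by $[0,1)$. Packet $a\in\{0,\dots,2^D-1\}$ is placed at $(a+\omega_A)2^{-D}$ in $A$ and at $(a+\omega_B)2^{-D}$ in $B$, for shifts $\omega_A,\omega_B\in[0,1)$ chosen later. Sides are half-open real intervals, and weighing one means weighing the packets placed in it. Both sides of a cell of score $z$ are split in the ratio $1-q(z):q(z)$.

*Worst case.* Let $\mathcal C_m$ be the set of words $u_1\cdots u_m$ that have positive probability under the steered walk. Take the least $m$ with $|\mathcal C_m|\ge2^D$. Label the packets of each of $A,B$, from left to right, by the lexicographically first $2^D$ words of $\mathcal C_m$. A side consists of the packets whose labels have a given prefix, and it is split according to the next bit.

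The procedure keeps a list of cells, beginning with the initial cell, and repeats the following $m$ times.

1. Give each listed cell in turn a sign $\sigma=\pm1$, opposite to that of the running sum of the numbers $\sigma e^{-z}$. Take $+1$ if that sum is zero.
2. Weigh the union of the sets $I_0\cup J_0$ over the cells of sign $+1$ and the sets $I_1\cup J_1$ over the cells of sign $-1$.
3. Replace each cell by those of its children for which the number of weighed sides equals the outcome.

By induction, the sides of the listed cells are pairwise disjoint, and exactly one listed cell contains the true pair of packets.

### D. Procedure $\Pi_2$

Find the true cell by bisecting the list, each time weighing the first sides of half of the remaining cells. Then bisect the packets in each of its two sides.

**Example 1.** The first weighing of $\Pi_1$ is $I_0\cup J_0$. Suppose its outcome is $1$. The list becomes $(I_0,J_1,\ln2)$ and $(I_1,J_0,\ln2)$. These cells receive opposite signs, so $I_{00}\cup J_{10}\cup I_{11}\cup J_{01}$ is weighed next. Outcome $1$ leaves four cells with $e^{-z}=1/4$. Either other outcome leaves two cells, with $e^{-z}=(1\pm\beta)/2$. In every case $\sum e^{-z}$ remains $1$.

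## IV. Analysis of the Proposed Strategy

The first lemma shows that steering loses little information, and the second that it keeps the list short. All lemmas are proved in the appendix.

**Lemma 1.** *The steered walk satisfies $|Z_t|\le2L$ for all $t$. Moreover, $\Lambda_m=-\sum_{t=1}^m\ln\big(q_t^{u_t}\bar q_t^{\,1-u_t}\big)$ satisfies*
$$\mathbb E\,|\Lambda_m-mh(p)|\le C\,(m/L^2+L^2).$$

**Lemma 2.** *After $t$ weighings of $\Pi_1$, the list has at most $(t+1)e^{8L}$ cells.*

### A. Average-Case Setting

**Theorem 2.** *The upper bound of Theorem 1 holds in the average-case setting.*

*Proof:* At the start of a round, the true pair is uniform on $A\times B$. Choose the shifts independently and uniformly. The two true packets are then placed at a uniform point of $[0,1)^2$. Hence the score of the true cell follows the steered walk, and its first side has final length $e^{-\Lambda_m}$.

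That side contains at most $2^De^{-\Lambda_m}+1$ packets, so bisecting it takes at most $2+|\Lambda_m-D\ln2|/\ln2$ weighings. By Lemma 1 and $D\le L^4$, this has mean $O(L^2)$. The second side is symmetric. Bisecting the list takes $O(L)$ weighings by Lemma 2. A round therefore costs at most
$$\gamma D+O(L^2)\tag{3}$$
on average. For each $D$, fix shifts that do at least as well as this average.

The initial bisection spends one weighing per binary digit, and $1<\gamma$. There are at most $l/L^4+1$ rounds. The total cost is thus at most $\gamma l+O(l/L^2+L^2)$.

By Lemma 2, each weighing involves at most $2(m+1)e^{8L}$ runs of consecutive packets. Each run is a union of at most $2D$ dyadic intervals. Since $m=O(L^4)$, at most $e^{9L}$ dyadic intervals are used when $L\ge L_0$. Take $L=\lfloor(\ln r)/9\rfloor$. If this is less than $L_0$, then $r$ is bounded, and plain bisection with at most $2l$ weighings satisfies the claim. ∎

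### B. Worst-Case Setting

**Theorem 3.** *The upper bound of Theorem 1 holds in the worst-case setting.*

*Proof:* The word $u_1\cdots u_m$ has entropy $\mathbb E\Lambda_m$. By Lemma 1,
$$\ln|\mathcal C_m|\ge mh(p)-C(m/L^2+L^2).$$
For $L\ge L_0$ and $D\le L^4$, it follows that $\Pi_1$ makes $m\le\gamma D+O(L^2)$ weighings. Each side is then a single packet, so $\Pi_2$ makes $O(L)$ weighings. Thus (3) bounds the cost of a round for every configuration. Sides are runs of consecutive packets because the labels are in lexicographic order. The proof now concludes as in Theorem 2. ∎

## V. Lower Bounds for Arbitrary Strategies

Let $A,B$ be disjoint intervals with $(i,j)\in A\times B$. A *stage* consists of $m$ consecutive weighings $S_1,\dots,S_m$ of an $r$-strategy, padded with empty weighings if the strategy stops. Put
$$X_t=\big(\mathbf 1[i\in S_t],\mathbf 1[j\in S_t]\big),\qquad Y_t=|X_t|,\qquad W=\ln(2rm+1),$$
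where $|x|$ is the sum of the two bits. Write $X^t=(X_1,\dots,X_t)$, and similarly $Y^t$.

Given $Y^t$, the endpoints of $S_1,\dots,S_t$ cut each of $A,B$ into at most $e^W$ intervals, called *pieces*. The piece containing $i$, together with $Y^t$, determines $X^t$. Hence
$$\text{each value of }Y^t\text{ is compatible with at most }e^W\text{ values of }X^t.\tag{4}$$

A value of $X^{t-1}$ determines $S_1,\dots,S_t$, and the pairs that produce it form a product set. Let $a_t$ and $b_t$ be the fractions of its two factors that lie in $S_t$. Let $P_{a,b}$ be the law of two independent bits with means $a,b$. Let $\Delta(a,b)$ be the Euclidean distance from $(a,b)$ to $\{(p,p),(\bar p,\bar p)\}$.

Fix a strictly positive distribution $\mu$ on $\{0,1\}^2$ with $\mu(0,1)=\mu(1,0)$. Obtain $\mu'$ by exchanging the masses of $(0,0)$ and $(1,1)$. Let $\nu$ be the law of $|x|$ under $(\mu+\mu')/2$. With $\|\cdot\|$ the $\ell_1$ norm, put $\delta(P)=\min(\|P-\mu\|,\|P-\mu'\|)$.

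Give $X^m$ any law supported on the sequences that can occur. Let $P_t$ be the conditional law of $X_t$ given $X^{t-1}$, and $Q_t$ that of $Y_t$ given $Y^{t-1}$. Define
$$\mathcal E=\sum_{t=1}^m\mathbb E\big[\delta(P_t)^2+\|Q_t-\nu\|^2\big].$$
The next lemma is the key to both lower bounds. It says that a process obeying (4) cannot stay too close to the ideal laws.

**Lemma 3.** *If (4) holds for all $t\le m$ and $W\ge1$, then $\mathcal E\ge cm/W^2-C$, with constants depending only on $\mu$.*

We also use the following consequence of the chain rule and Pinsker's inequality:
$$\sum_{t=1}^m\mathbb E\ln\frac1{\nu(Y_t)}\ \ge\ H(Y^m)+\frac12\sum_{t=1}^m\mathbb E\|Q_t-\nu\|^2 .\tag{5}$$

### A. Average-Case Setting

Take $\mu=P_{p,p}$, so that $\nu$ is the distribution on the right of (1).

**Lemma 4.** *There is $\lambda>0$ such that, for all $a,b\in[0,1]$,*
$$H(P_{a,b})+\lambda\sum_xP_{a,b}(x)\ln\frac1{\nu(|x|)}\ \le\ 2(1+\lambda)h(p)-c\,\Delta(a,b)^2 .$$

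**Theorem 4.** *The lower bound of Theorem 1 holds in the average-case setting.*

*Proof:* Let $(i,j)$ be uniform on $A\times B$. Then $P_t=P_{a_t,b_t}$ and $\delta(P_t)\le C\Delta(a_t,b_t)$. Sum Lemma 4 over $t$, and use (5) and $H(X^m)\ge H(Y^m)$. This gives
$$H(Y^m)\le2mh(p)-c\,\mathcal E .$$

Let $A',B'$ be the pieces containing $i,j$ at the end of the stage. All pairs in $A'\times B'$ give the same outcomes, and these rectangles partition $A\times B$. By Lemma 3,
$$\mathbb E\ln\frac{|A||B|}{|A'||B'|}=H(A',B')\le H(Y^m)+2W\le2mh(p)-\frac{cm}{W^2}+CW.\tag{6}$$
Choose $m=\lceil K\log^3r\rceil$, so that $W\le(4+\ln 6K)\log r$. For a large absolute constant $K$, the term $CW$ is at most half of $cm/W^2$. The right side of (6) is then at most
$$\Gamma=\frac{2m\ln2}{\gamma+c/\log^2r}.$$

Conditionally on $A',B'$, the pair is uniform on $A'\times B'$, and the rest of the strategy is again an $r$-strategy. So the bound applies to every stage. If the strategy makes $T$ weighings, the rectangle is a single pair after $\tau=\lceil T/m\rceil$ stages. Whether a stage is needed is determined by the earlier stages. Summing conditional expectations therefore gives
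$$\ln(|A||B|)\le\Gamma\,\mathbb E\tau\le\Gamma\,(\mathbb ET/m+1).\tag{7}$$

In the original problem, condition on the smallest dyadic interval containing $i$ and $j$. If $i\ne j$, let $A,B$ be its halves, so the pair is uniform on $A\times B$. If $i=j$, put $|A|=|B|=1$, which makes (7) trivial. For $1\le v\le l$, the probability that $i,j$ share a dyadic interval of size $n2^{-v}$ is $(n2^{-v}+1)/(n+1)\le2^{1-v}$. Hence $\mathbb E\log|A|\ge l-3$. Averaging (7) yields $\mathbb ET\ge(\gamma+c/\log^2r)(l-3)-m$. ∎

### B. Worst-Case Setting

Here we apply Lemma 3 to a tilted law, which serves as a randomized adversary. Put
$$s=\frac{\ln(2+\sqrt3)}{\ln(\bar p/p)}\approx1.1255 .$$
For a strictly positive distribution $\nu$ on $\{0,1,2\}$, define
$$F(a,b)=\sum_x\nu(|x|)P_{a,b}(x)^s,\qquad \widetilde P_{a,b}(x)=\frac{\nu(|x|)P_{a,b}(x)^s}{F(a,b)} .$$

**Lemma 5.** *One can choose $\nu$ so that, for all $a,b\in[0,1]$,*
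$$\ln F(a,b)\ge-2sh(p)+c\,\Delta(a,b)^2 .$$
*Moreover, for $\mu=\widetilde P_{p,p}$ we have $\mu'=\widetilde P_{\bar p,\bar p}$, and $\nu$ is the law of $|x|$ under $(\mu+\mu')/2$.*

**Theorem 5.** *The lower bound of Theorem 1 holds in the worst-case setting.*

*Proof:* Generate $X^m$ sequentially with $P_t=\widetilde P_{a_t,b_t}$. This produces only sequences that can occur, since $\widetilde P_{a,b}$ and $P_{a,b}$ have the same support. As $s>1$, the map $(a,b)\mapsto\widetilde P_{a,b}$ is Lipschitz, so $\delta(P_t)\le C\Delta(a_t,b_t)$.

The fraction of the pairs in $A\times B$ that produce $X^m$ is $\varphi=\prod_tP_{a_t,b_t}(X_t)$. By the definition of $\widetilde P$,
$$s\,\mathbb E\ln\frac1\varphi=H(X^m)-\sum_t\mathbb E\ln\frac1{\nu(Y_t)}-\sum_t\mathbb E\ln F(a_t,b_t).$$
By (4), $H(X^m)\le H(Y^m)+W$. Together with (5) and Lemma 5, this bounds the right side by $2smh(p)-c\,\mathcal E+W$.

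Choose a sequence for which $\ln(1/\varphi)$ is at most its mean. The pairs producing it form a union of at most $e^{2W}$ products of pieces. By Lemma 3, the largest such product $A'\times B'$ satisfies
$$\ln\frac{|A||B|}{|A'||B'|}\le2mh(p)-\frac{cm}{W^2}+CW\le\Gamma,$$
with $m$ and $\Gamma$ chosen as in Theorem 4, now for $\gamma=\gamma_{\max}$.

Start with the two halves of the row, and repeat this choice at every stage. All pairs in the current rectangle have given the same outcomes. If the strategy has worst-case cost $T$, the rectangle must therefore be a single pair after $\lceil T/m\rceil$ stages. Hence $2(l-1)\ln2\le\Gamma(T/m+1)$, which gives the claim. ∎

### C. Feedback Codes with Short Lists

Regard $A$ and $B$ as the message sets of two senders, and $X_t$ as their pair of inputs to the adder channel. A zero-error feedback code has *list size $M$* if every output prefix is compatible with at most $M$ values of $X^t$.

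**Corollary 1.** *For $M\ge3$, the best asymptotic equal rate with list size $M$ is $1/\gamma-\Theta(1/\log^2M)$ bits per user. Here $\gamma=\gamma_{\max}$ for block length, and $\gamma=\gamma_{\rm ave}$ for expected length.*

*Proof:* During $\Pi_1$, each compatible input history corresponds to a listed cell. Each weighing of $\Pi_2$ involves only one sender, so it creates no new ambiguity. The proposed strategy thus has list size at most $e^{9L}$, and bisection has list size $1$. Achievability follows as in Section IV.

For the converse, (4) holds with $W=\ln M$. Repeat the proofs of Theorems 4 and 5 with $m=\lceil K\log^3M\rceil$, taking $A'\times B'$ to be the product set determined by $X^m$. In (6), use $H(X^m)\le H(Y^m)+W$. ∎

## VI. Single-Interval Strategies

For $r=1$ there is a different obstruction, and it applies to every total weight.

**Theorem 6.** *Fix $d\ge2$ and $k\ge1$, and let all configurations be equally likely. The least average cost $T$ of a $1$-strategy satisfies*
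$$\frac{2d}3\log n-O_d(1)\le T\le\frac{2d+1}3\log n+O_d(1).$$

*Proof:* Let $V$ be the least $v$ such that every dyadic interval of size $n2^{-v}$ has weight at most $1$, with $V=l$ if there is no such $v$. At most $n^d2^{-v}$ configurations have $V>v$, out of at least $\binom nd$. Thus $\mathbb EV=O_d(1)$. Given $V<l$ and the weights at level $V$, the positions $x_1<\dots<x_d$ of the units are uniform on a product of $d$ disjoint intervals of size $2^{l-V}$.

*Lower bound.* Reveal $V$ and these weights for free. The weight of any interval is then a known constant plus $E-E'$, where each of $E,E'$ is a threshold indicator $\mathbf 1[x_i\ge\alpha]$, possibly constant. Such indicators commute with coordinatewise maximum and minimum. So each of the events $\{E>E'\}$, $\{E=E'\}$ and $\{E<E'\}$ is a sublattice. The remaining configurations therefore always form a finite distributive lattice.

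The FKG inequality [17] states that increasing functions have nonnegative covariance under the uniform law on such a lattice. Write $\Pr(E>E')=a^2$ and $\Pr(E<E')=b^2$, with $a,b\ge0$. Then
$$a^2b^2\le\Pr(E=E'=0)\Pr(E=E'=1)\le\tfrac14(1-a^2-b^2)^2,$$
so $a+b\le1$.

Move the outcome distribution along the segment toward the uniform one, for which $a+b>1$. By concavity its entropy does not decrease, so it suffices to consider $a+b=1$. With $y=1-2a$, the entropy in bits is then
$$\frac{2h(a)}{\ln2}-2a\bar a\le2-\frac{y^2}{\ln2}-\frac{1-y^2}2\le\frac32 .$$
The outcomes must supply $d(l-V)$ bits in total, and the lower bound follows from the chain rule.

*Upper bound.* Reach level $V$ by bisection, using at most $dV$ weighings. At each later level we need $d$ independent fair bits $E_1,\dots,E_d$, where $E_i$ indicates that $x_i$ lies in the right half of its interval. Weighing from the middle of the $i$-th interval to the middle of the next gives $1+E_i-E_{i+1}$.

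Make these comparisons from left to right. If $E_i\ne E_{i+1}$, all bits up to $E_{i+1}$ become known, and we resume at $E_{i+2}$. Otherwise we resume at $E_{i+1}$. If $E_d$ is still unknown at the end, one weighing reads it directly and settles the remaining bits.

Given the past, each comparison involves two independent fair bits and yields exactly $3/2$ bits. The direct weighing yields one bit and occurs at most once. A level therefore costs at most $(2d+1)/3$ weighings on average. ∎

## VII. Comparison Results

The table lists coefficients of $\log n$ for $d=k=2$.

| Strategy or bound | Intervals | Average case | Worst case |
|---|---|---|---|
| Nested bisection [1], [12] | $1$ | $2$ | $2$ |
| Lower bound, Theorem 6 | $1$ | $\ge4/3$ | $\ge4/3$ |
| Strategy of [1] | $2$ | $4/3$ | $2$ |
| Explicit scheme of [8] | unrestricted | – | $1.2938$ |
| **Optimum, Theorem 1** | $r$ | $\gamma_{\rm ave}+\Theta(1/\log^2r)$ | $\gamma_{\max}+\Theta(1/\log^2r)$ |
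| Optimum [2] | unrestricted | – | $\gamma_{\max}$ |

The entry $4/3$ for the strategy of [1] is slightly better than the numerical estimate $1.365$ given there. In that strategy, the sizes of the two current sets stay within a factor of two. Apart from an initial and a final phase of bounded expected length, every weighing has outcome probabilities $\frac12,\frac14,\frac14$. Each such weighing supplies $3/2$ of the required $2\log n+O(1)$ bits, so the average cost is $\frac43\log n+O(1)$.

By Theorem 6, no single-interval strategy has a smaller coefficient. By Theorem 1, reducing the coefficient to $\gamma+\varepsilon$ takes $2^{\Theta(1/\sqrt\varepsilon)}$ intervals. Our constants are not optimized, and the exact optimal coefficient for any particular $r$ remains open.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1:* When $|z|>z_0$, the walk moves deterministically toward the origin, by an amount between $1/4$ and $2$. Hence $|Z_t|\le z_0+2\le2L$.

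Let $f(z)=-\ln\cos(z/L)$. Then $f\ge0$, $f''=(f')^2+L^{-2}$ and $(\ln f'')'=2f'$. On $|z|\le z_0+2$ we have $|f'|\le\frac1L\cot\frac{18}L\le\frac1{18}$.

Suppose the walk is at $z$ with $|z|\le z_0$. Then $f''\le\frac32f''(z)$ on $[z-2,z+2]$, and the mean step is $g(q(z))=-4f'(z)$. By Taylor's formula and (2), the expected increase of $f$ is at most
$$-4f'(z)^2+3f''(z)=-\frac{g(q(z))^2}{16}+\frac3{L^2}\le-\frac{(q(z)-p)^2}{16}+\frac3{L^2}.$$
If $|z|>z_0$, then $|f'|\ge\frac1L\cot\frac{22}L\ge\frac1{25}$ along the step, so $f$ decreases by at least $1/100$.

In both cases the expected increase is at most $3/L^2-(q(z)-p)^2/100$. Since $f(0)=0$, summation gives
$$\mathbb E\sum_{t=1}^m(q_t-p)^2\le300\,m/L^2 .\tag{8}$$

Put $\kappa=h'(p)/g'(p)$. Uniformly on $[0,1]$, we have $h(q)=h(p)+\kappa g(q)+O((q-p)^2)$. Both $\Lambda_m-\sum_th(q_t)$ and $Z_m-\sum_tg(q_t)$ are sums of martingale differences with bounded variances. Their expected absolute values are therefore $O(\sqrt m)$. With (8) and $|Z_m|\le2L$, we obtain
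$$\mathbb E|\Lambda_m-mh(p)|=O(\sqrt m+L+m/L^2).$$
The claim follows because $\sqrt m\le m/L^2+L^2$. ∎

*Proof of Lemma 2:* In the average-case setting, a score is a possible position of the steered walk. In the worst-case setting it is a sum of two such positions. Hence $|z|\le4L$ for every cell, and the greedy signs satisfy $|\sum\sigma e^{-z}|\le e^{4L}$.

Let $\Phi=\sum e^{-z}$, summed over the list. Outcome $1$ replaces each term by at most two terms of half its size, so $\Phi$ does not increase. After outcome $2$, the new sum is at most $\sum(1+\sigma\beta)e^{-z}$. After outcome $0$, it is at most $\sum(1-\sigma\beta)e^{-z}$. Each weighing thus increases $\Phi$ by at most $e^{4L}$.

After $t$ weighings, $\Phi\le1+te^{4L}$, and every listed cell contributes at least $e^{-4L}$. ∎

*Proof of Lemma 3:* Let $G_t$ be the entropy of the conditional law of $X^t$ given the observed value of $Y^t$. By (4), this random variable lies in $[0,W]$.

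Fix $t$ and condition throughout on a value of $Y^{t-1}$. Write $U=X^{t-1}$ and
$$\varepsilon^2=\mathbb E\,\delta(P_t)^2+\|Q_t-\nu\|^2 .$$
For a fixed strictly positive distribution $P_0$, we have $|H(P)-H(P_0)|=O(\|P-P_0\|)$ for all $P$. The chain rule therefore gives
$$\mathbb E[G_t-G_{t-1}]=H(X_t\mid U)-H(Y_t)=H(\mu)-H(\nu)+O(\varepsilon).\tag{9}$$

Compare the law of $(U,X_t)$ with an ideal law, in which $U$ is unchanged and $P_t$ is replaced by the nearer of $\mu,\mu'$. The two laws are at distance at most $\varepsilon$. Under the ideal law, the event $Y_t=1$ has probability $\nu(1)$ and is independent of $U$. Given this event, $(U,X_t)$ has entropy exactly $G_{t-1}+\ln2$.

For $\varepsilon\le\nu(1)/2$, the true probability of $Y_t=1$ is at least $\nu(1)/2$. The true and ideal laws conditioned on this event are then at distance at most $2\varepsilon/\nu(1)$, and they lie on a common set of at most $2e^W$ points. Two laws on $N$ points at distance $2\theta$ have entropies differing by at most $\theta\ln N+h(\theta)$, by coupling and Fano's inequality.

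Hence, for a small constant $c_1$, the condition $\varepsilon\le c_1/W$ implies $G_t-G_{t-1}\ge1/2$ on the event $Y_t=1$. For every $\varepsilon$, it follows that
$$\mathbb E(G_t-G_{t-1})^2\ge\frac{\nu(1)}8\Big(1-\frac{\varepsilon W}{c_1}\Big).\tag{10}$$

Put $R_t=G_t$ if $H(\mu)\ge H(\nu)$, and $R_t=W-G_t$ otherwise. Then $0\le R_t\le W$. By (9) and (10),
$$\mathbb E[R_t^2-R_{t-1}^2]\ge\frac{\nu(1)}8-CW\varepsilon\ge\frac{\nu(1)}{16}-C'W^2\varepsilon^2$$
for a constant $C'$. Averaging over $Y^{t-1}$ and summing over $t$ gives $W^2\ge m\nu(1)/16-C'W^2\mathcal E$. ∎

*Proof of Lemma 4:* Put $x=1-2a$, $y=1-2b$ and $w_*=(1-2p)^2$. We have $h(a)=\ln2-\phi(x^2)$, where
$$\phi(w)=\sum_{j\ge1}\frac{w^j}{2j(2j-1)},\qquad \phi'>0,\qquad \phi''\ge\frac16 .$$
Under $P_{a,b}$, the bit sum equals $1$ with probability $(1-xy)/2$. Since $\nu(1)>\nu(0)=\nu(2)$, we can choose $\lambda>0$ with $\lambda\ln(\nu(1)/\nu(0))=4\phi'(w_*)$. Up to an additive constant, the left side of the lemma is then
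$$\big[\phi'(w_*)x^2-\phi(x^2)\big]+\big[\phi'(w_*)y^2-\phi(y^2)\big]-\phi'(w_*)(x-y)^2 .$$
By (1), the left side equals $2(1+\lambda)h(p)$ at $(p,p)$. By $\phi''\ge1/6$, it falls short of this value at $(a,b)$ by at least
$$\tfrac1{12}(x^2-w_*)^2+\tfrac1{12}(y^2-w_*)^2+\phi'(w_*)(x-y)^2 .$$
This expression vanishes only at $(p,p)$ and $(\bar p,\bar p)$, and it is at least $c\Delta(a,b)^2$ near those points. Compactness extends the bound to the whole square. ∎

*Proof of Lemma 5:* Write $a=e^{-\theta}/(2\cosh\theta)$, and let $\theta_*>0$ correspond to $a=p$. Define
$$\psi(\theta)=\frac{\sinh((2s-1)\theta)}{\sinh\theta}.$$
Since $s>1$ and $x\coth x$ is strictly increasing, $\psi>1$ and $\psi'>0$ on $(0,\infty)$. Put $\rho=\psi(\theta_*)$, and take $\nu$ proportional to $(1,\rho,1)$.

By the definition of $s$, we have $s\ln\bar p+\zeta(0)=s\ln p+\zeta(1)$. Averaging the two sides with weights $\bar p,p$, and using $g(p)=0$, shows that both equal $-sh(p)$. Therefore $P_{p,p}(x)^s=e^{-2sh(p)-\xi(x)}$. It follows that $F(p,p)=e^{-2sh(p)}$ and
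$$\mu=\Big((1+\beta)\nu(0),\ \tfrac12\nu(1),\ \tfrac12\nu(1),\ (1-\beta)\nu(0)\Big).$$
This formula and the symmetry $\nu(0)=\nu(2)$ prove the assertions about $\mu$.

On the diagonal,
$$F(a,a)=\frac{2\nu(0)(\cosh2s\theta+\rho)}{(2\cosh\theta)^{2s}},\qquad \frac{d}{d\theta}\ln F(a,a)=\frac{2s\tanh\theta\,(\psi(\theta)-\rho)}{\cosh2s\theta+\rho}.$$
Thus $\ln F(a,a)$ is even in $\theta$, strictly decreases on $(0,\theta_*)$, and strictly increases afterwards. Its only minimizers on $[0,1]$ are $p$ and $\bar p$, and its second derivative is positive at both.

Finally, direct expansion gives
$$F(a,b)^2=F(a,a)F(b,b)+\big(\nu(1)^2-\nu(0)^2\big)\big((\bar ab)^s-(a\bar b)^s\big)^2 .$$
Since $\rho>1$, we get $\ln F(a,b)\ge\frac12\ln F(a,a)+\frac12\ln F(b,b)$, with strict inequality for $a\ne b$. So the continuous function $\ln F(a,b)+2sh(p)$ is nonnegative and vanishes only at $(p,p)$ and $(\bar p,\bar p)$. It is at least $c\Delta(a,b)^2$ near those points, and compactness extends the bound to the whole square. ∎
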